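# THE PRICE OF CONVEXITY IN OPERATOR-ROBUST INSTRUMENTAL VARIABLE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Operator-robust instrumental variable regression minimizes the largest moment violation over a set of distribution shifts, which keeps the objective convex. We ask how weak the instruments can be when the shifts, tests, and radius are all chosen optimally. In the Gaussian linear model, we answer this for every class of first stages. Some convex criterion of the residuals is consistent if and only if the concentration parameter dominates a sub-Gaussian dimension of the class. Root-mean-square and Frobenius surrogates are governed by a second dimension, which can be much larger. For $K$ instruments whose effects share a sign, the two dimensions have orders $\sqrt{K\log K}$ and $K$. For low-rank first stages, we determine the best error of any worst-case criterion up to constants. The exact worst case over instrument shifts attains it below an explicit instrument strength, and its average-case surrogate attains it above.

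## 1 INTRODUCTION

Instrumental variable (IV) regression recovers a causal effect by making residuals uncorrelated with instruments. With many weak instruments, sampling noise in these moments pulls the fit toward the confounded regression. For $K$ instruments with concentration parameter $\mu^2$, two-stage least squares (2SLS) needs $\mu^2/K\to\infty$. Limited-information maximum likelihood and jackknife estimators need only $\mu^2/\sqrt K\to\infty$ (Chao & Swanson, 2005), but their objectives are not convex in the residuals.

Anonymous (2027) take a different route to weak identification. They minimize the worst moment violation over an ambiguity set of reweightings, and bracket it by root-mean-square (RMS), spectral, and Frobenius criteria. All of these are convex. Their experiments show gains with weak instruments, and their theory describes when the population target is preserved.

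However, this construction leaves many choices open, and it is not known what the best choice achieves. *How weak can the instruments be before every ambiguity set fails? And does the exact worst case ever succeed where its surrogates cannot?*

We answer both questions by optimizing over all convex functions of the residuals. Our contributions are the following.

- We find the exact consistency threshold of convex criteria for every class of first stages, and attain it with a worst-case criterion.
- We find the corresponding threshold for RMS and Frobenius criteria, and show that it can be polynomially larger.
- We show that convexity at most squares the required instrument strength.
- We derive the optimal error of worst-case criteria for low-rank first stages.
- We evaluate the thresholds for dense, sparse, and sign-restricted first stages.

## 2 Preliminaries

We condition on the instruments $z_1,\dots,z_n$ and observe vectors $t,y\in\mathbb R^n$ with

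$$y=\theta_0t+\varepsilon,\qquad t=\pi+v. \tag{1}$$

The pairs $(\varepsilon_i,v_i)$ are i.i.d. centered Gaussian, with unit variances and unknown correlation $|\gamma|\le1/2$. Knowledge of the first stage is described by a nonempty compact set $\mathcal U$ of unit vectors, each listing the values of a function of the instruments. We assume

$$\pi\in\mathcal C_\mu=\{bu:\ u\in\mathcal U,\ |b|\ge\mu\}.$$

A *convex criterion* is a convex function $\Phi:\mathbb R^n\to\mathbb R$, which we apply to the residual $r=y-\theta t$ and minimize over $\theta$. It may depend on the instruments, on $\mathcal U$, and on $\mu$. It sees $(t,y)$ only through $r$.

For bounded sets $\mathcal A$ of reweightings and $\mathcal H$ of tests, the operator-robust loss

$$\Phi(r)=\sup_{a\in\mathcal A}\ \sup_{h\in\mathcal H}\ \Big|\frac1n\sum_i(1+a_i)h(z_i)r_i\Big| \tag{2}$$

is a seminorm. Conversely, every seminorm is a supremum of linear moments. We therefore call all seminorms *worst-case criteria*.

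With test features $q_i$ and centered scores $s_i$, write $g=n^{-1}\sum_iq_ir_i$ and $D=n^{-1}\sum_iq_is_i^\top r_i$. The exact worst case, the RMS criterion, and the Frobenius envelope of Anonymous (2027) are

$$W_\rho=\sup_{\|\alpha\|_2\le\rho}\|g+D\alpha\|_2,\qquad R_\tau=\big(\|g\|_2^2+\tau\|D\|_F^2\big)^{1/2},\qquad U_{\mathrm F,\rho}=\|g\|_2+\rho\|D\|_F .$$

The last two are finite sums $\sum_l\|A_lr\|_2$. We call such sums *Frobenius-type*. This family covers every radius, both instrument-only and full joint scores, and also 2SLS and maximum moment restriction.

Let $\operatorname{err}(\Phi)$ be the supremum of $|\theta-\theta_0|$ over all minimizers, with value $\infty$ if there is none. Consider a sequence of problems in which $n$, $\mathcal U$, and $\mu$ may all vary. Criteria are *consistent* if $\operatorname{err}(\Phi)\to0$ in probability, uniformly over $(\theta_0,\gamma,\pi)$. For rates, $\mathcal E(\Phi)$ is the infimum of those $\delta$ for which $\mathbb P(\operatorname{err}(\Phi)>\delta)\le1/4$ at every parameter value.

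Throughout, $G$ is a standard Gaussian vector. The constants $c$, $C$, and those implicit in $\asymp$ are positive and universal.

## 3 The Effective Number of Instruments

A class of first stages is difficult when it supports a distribution that every test mistakes for noise. We measure this through moments. Let $N=N(\mathcal U)$ be the largest $L$ for which some random $u\in\mathcal U$ satisfies

$$\mathbb E\langle x,u\rangle^{2j}\le\frac{(2j-1)!!}{L^{j}}\qquad\text{for all unit vectors }x\text{ and all }j\ge1. \tag{3}$$

Let $N_2$ be the largest $L$ when only $j=1$ is required. Both maxima exist by weak compactness, and $1\le N\le N_2\le\dim\operatorname{span}\mathcal U$. For the unit sphere of a $K$-dimensional space, the uniform distribution gives $N=N_2=K$.

**Proposition 1 (The best convex criterion)** *Let $F=\mu^2/N$.*

*(i) There is a worst-case criterion, depending only on $\mathcal U$, such that at every parameter value*
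$$\mathbb P(\operatorname{err}>\delta)\le\frac{6}{\delta\sqrt F}\qquad\text{for all }0<\delta\le1.$$

*(ii) For every worst-case criterion, there is $\pi\in\mathcal C_\mu$ such that, at $\gamma=1/2$,*
$$\mathbb P\Big(\operatorname{err}>\frac c{1+F}\Big)\ge\frac25.$$

*(iii) For every convex criterion, the conclusion of (ii) holds with $2/5$ replaced by $c/(1+F)$.*

*In particular, a consistent sequence of convex criteria exists if and only if $\mu^2/N\to\infty$. Moreover, taking the infimum over seminorms that are positive on $\mathcal U$,*

$$c\sqrt N\ \le\ \inf_\Phi\frac{\mathbb E\Phi(G)}{\min_{u\in\mathcal U}\Phi(u)}\ \le\ 2\sqrt N. \tag{4}$$

To see the mechanism, move $\theta$ by $\delta$ toward the confounded regression. This reduces the residual variance by order $\delta$ and adds the signal $-\delta\pi$. If $\pi$ is drawn according to (3), a convex function charges no more for this signal, on average, than for Gaussian noise with variance of order $\delta^2F$. The move therefore pays until $\delta$ has order $1/F$. The proofs turn this comparison of averages into a statement about minimizers, without assuming that $\Phi$ concentrates.

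The criterion in (i) uses only tests in the span of $\mathcal U$. Thus joint scores never extend the range of consistency. A ridge penalty does not extend it either: (ii) and (iii) still hold at $\theta_0=-1$ after adding $\lambda\theta^2$, even if $\lambda\ge0$ is selected from the data.

We next compare this threshold with those of a smaller and a larger family of estimators.

**Proposition 2 (The price of averaging)** *A consistent sequence of Frobenius-type criteria exists if and only if $\mu^2/N_2\to\infty$.*

**Proposition 3 (The price of convexity)** *If any sequence of estimators is uniformly consistent, then $\mu^2/\sqrt N\to\infty$.*

In other words, convexity at most squares the required strength. The dense case, with thresholds $K$ and $\sqrt K$, shows that the full square can occur.

## 4 Worst Case versus Average Case

We now determine the optimal error for the product instruments generated by instrument-only shifts. Take $m\ge2$ tests and $m-1$ scores, and append the constant score $1$. Assume that the $K=m^2$ products of a test and a score are empirically orthonormal. A balanced $m\times m$ layout of two discrete instruments is an example. Then

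$$M(r)=\sqrt n\,[\,g,\ D\,]\in\mathbb R^{m\times m}\qquad\text{satisfies}\qquad MM^*=I.$$

Let $\mathcal U=\{M^*\Pi:\ \|\Pi\|_F=1,\ \operatorname{rank}\Pi\le k\}$ for some $1\le k\le m$. At rank one, the first stage is an unknown test function multiplied by an unknown combination of scores.

**Proposition 4 (Optimal error for low-rank first stages)** *For this class, $N\asymp km$ and $N_2=m^2$. If $\mu^2\ge Ckm$, then*

$$\inf_{\Phi\ \text{worst-case}}\mathcal E(\Phi)\ \asymp\ \frac1\mu+\min\Big\{\frac{\sqrt{km}}{\mu},\ \frac{m^2}{\mu^2}\Big\}. \tag{5}$$

*The exact worst case $W_1$ attains this rate when $\mu^2\le m^3/k$. The RMS criterion $R_1$ attains it when $\mu^2\ge m^3/k$.*

For rank one and large $m$, this gives four regimes.

| Instrument strength | Conclusion |
|---|---|
| $\mu^2\lesssim m$ | Every convex criterion is inconsistent. |
| $m\ll\mu^2\lesssim m^2$ | $W_1$ is consistent and attains (5). Every Frobenius-type criterion is inconsistent. |
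| $m^2\ll\mu^2\lesssim m^3$ | Both $W_1$ and $R_1$ are consistent, and $W_1$ attains (5). |
| $\mu^2\gtrsim m^3$ | $R_1$ attains (5). |

No other ambiguity set, test class, or radius improves the order of the better of these two criteria. In particular, worst-case criteria reach the rate $1/\mu$ of a known first stage only when $\mu^2\gtrsim m^4$. Split-sample IV reaches it once $\mu^2\ge Ckm$ (Appendix B).

Equation (5) also shows that neither exponent in Proposition 1 can be improved. The optimal error has order $F^{-1/2}$ for $k=1$ and $m\ll\mu^2\ll m^3$. It has order $F^{-1}$ for $k=m$ and $m^2\ll\mu^2\ll m^4$.

Appendix A proves Propositions 1–4.

## 5 Related Work

Our results connect many-instrument asymptotics, distributionally robust IV, and Gaussian comparison. The inconsistency of 2SLS with many instruments goes back to Bekker (1994), and Chao & Swanson (2005) give the conditions involving $K$ and $\sqrt K$. Han & Phillips (2006) and Newey & Windmeijer (2009) trace the bias to the noise term in a quadratic objective. Our lower bounds extend this explanation to every convex objective. Mikusheva & Sun (2022) prove that $\mu^2/\sqrt K\to\infty$ is necessary for unrestricted first stages, which is the dense case of Proposition 3. Sup-norm criteria appear in Gautier & Tsybakov (2011) and in the sup-score test of Belloni et al. (2012).

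The closest robust estimators are those of Anonymous (2027) and Qu & Kwon (2024). Both papers give radii below which particular convex criteria retain the causal target. We optimize over the criterion and let the number of instruments grow. We are not aware of an earlier lower bound for all convex IV criteria. Celentano & Montanari (2022) prove a barrier in a similar spirit for convex penalties in exogenous regression.

Our main external tool is the convex-order comparison of van Handel (2025), which strengthens a theorem of Talagrand (1987) using an argument of Liu (2025). Minimax duality between sub-Gaussian distributions and convex bodies, which underlies (4), was used for vector balancing by Dadush et al. (2019).

## 6 Examples

We identify a first stage with its coefficients on $K\ge2$ orthonormal instruments. Table 1 collects the thresholds, and Appendix B gives the remaining proofs.

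**Table 1: Worst-case criteria benefit from structure that Frobenius-type criteria cannot use.** Consistency is attainable exactly when $\mu^2$ dominates the entry.

| First stage | Frobenius-type | Worst-case or convex |
|---|---|---|
| Dense | $K$ | $K$ |
| $k$-sparse | $K$ | $k\log(eK/k)$ |
| Rank $k$ | $K$ | $k\sqrt K$ |
| Common sign | $K$ | $\sqrt{K\log K}$ |

### 6.1 Dense First Stages

Without structure, the barrier holds for all convex criteria with the exact constant.

**Proposition 5 (The 2SLS bias is unavoidable)** *Let $P$ project onto the instruments, let $\gamma>0$, and draw $\pi\sim\mathcal N(0,(\mu^2/K)P)$ independently of the errors. Every convex criterion satisfies*

$$\mathbb P\Big(\operatorname{err}\ge\frac{\gamma K}{K+\mu^2}\Big)\ge\frac14 .$$

The displayed error is the probability limit of the 2SLS error when $K\to\infty$ with $\mu^2/K$ fixed.

### 6.2 Sparse and Sign-Restricted First Stages

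Consider a trial with $K$ equally sized sites and a balanced randomized encouragement, coded $\pm1$, in each. Compliance varies arbitrarily across sites, but it always has the same sign. Let $x_j$ be the normalized residual moment of site $j$, and let $\bar x$ be their average.

We use the encouragement as the only test, and allow a fraction $\rho$ of the site distribution to be replaced arbitrarily. Up to scale, (2) becomes

$$\Phi_\rho(r)=\max_j\big|(1-\rho)\bar x+\rho x_j\big|.$$

**Proposition 6 (Sparse and sign-restricted classes)** *For $k$-sparse unit vectors, $N\asymp k\log(eK/k)$. For nonnegative unit vectors, $N\asymp\sqrt{K\log K}$. In both cases $N_2=K$. In the nonnegative case, $\Phi_\rho$ with $\rho/(1-\rho)=(K\log K)^{-1/2}$ is consistent whenever any convex criterion is.*

Pooled IV and site-interacted 2SLS both need $\mu^2\gg K$ on this class. A small amount of robustness to instrument shifts lowers the requirement to $\sqrt{K\log K}$. The remaining factor $\sqrt{\log K}$ relative to jackknife IV cannot be removed by any convex criterion.

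## 7 Conclusion

We determined how weak instruments can be for operator-robust estimation. A sub-Gaussian dimension governs worst-case criteria and all other convex criteria, while a covariance dimension governs their Frobenius-type surrogates. The difference can decide consistency. Our results concern one structural coefficient, and the lower bounds already hold for homoskedastic Gaussian errors. They do not cover tests or moment metrics fitted to treatments or outcomes, such as the pilot-based metric in the experiments of Anonymous (2027). For a general class, the exact rate within the bounds of Proposition 1 remains open.

## A Proofs of the main results

Write $f(d)=\Phi(\varepsilon-dt)$ for the objective at $\theta_0+d$. For a seminorm, write $w=\mathbb E\Phi(G)$. Let $G'$ be an independent copy of $G$. In lower bounds we draw $\pi$ independently of the errors. A lower bound on the averaged probability then holds for some fixed $\pi$.

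Besides textbook Gaussian inequalities, we use two results.

*Convex comparison* (van Handel, 2025, Theorem 1.1). There is a universal $C_0\ge1$ with the following property. If $X$ is centered and $\mathbb P(|\langle x,X\rangle|>b)\le2e^{-b^2/2}$ for all unit $x$ and $b\ge0$, then $\mathbb E\psi(X)\le\mathbb E\psi(C_0G)$ for every convex $\psi:\mathbb R^n\to\mathbb R$.

*Reverse hypercontractivity* (Borell, 1982), applied to the indicator of a Borel set $\mathcal K$. If $\sigma>0$ and $\tau^2=\sigma^2+\kappa^2$, then

$$\exp\mathbb E\log\mathbb P(\sigma G+\kappa G'\in\mathcal K\mid G')\ \ge\ \mathbb P(\tau G\in\mathcal K)^{\tau^2/\sigma^2}. \tag{6}$$

Call a symmetric random vector $X$ *$s$-dominated* if $\mathbb E\langle x,X\rangle^{2j}\le\mathbb E\langle x,sG\rangle^{2j}$ for all $x$ and $j$. By the binomial theorem, the values of $s^2$ add under independent sums. Summing the exponential series, and then applying Chernoff's bound and convex comparison, gives

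$$\mathbb Ee^{\langle x,X\rangle}\le e^{s^2\|x\|^2/2},\qquad\mathbb E\psi(X)\le\mathbb E\psi(C_0sG)\quad\text{for convex }\psi. \tag{7}$$

If $u$ attains $N$ in (3), multiplying by an independent random sign makes $\pm u$ an $N^{-1/2}$-dominated vector.

**Lemma 1 (Error bound)** *For a seminorm and $0<\delta\le1$, we have $\mathbb P(\operatorname{err}>\delta)\le3w/(\delta\,\Phi(\pi))$.*

**Proof.** If $\Phi(t)>0$, then $f$ has a minimizer, and each minimizer $d$ satisfies $|d|\Phi(t)\le\Phi(\varepsilon)+f(d)\le2\Phi(\varepsilon)$. Hence $\operatorname{err}>\delta$ implies $\delta\Phi(t)\le2\Phi(\varepsilon)$, which also holds when $\Phi(t)=0$. The triangle inequality then gives $\delta\Phi(\pi)\le2\Phi(\varepsilon)+\Phi(v)$. Apply Markov's inequality. ∎

**Lemma 2 (Drift toward regression)** *Let $\Phi$ be a seminorm, let $\gamma=1/2$, and let $\pi$ be symmetric and integrable. If $0<a\le c_0:=10^{-5}$ and*

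$$\mathbb E\Phi(G+a\pi)\le(1+c_0a)\,w, \tag{8}$$

*then $\mathbb P(\operatorname{err}>a/3)\ge2/5$.*

**Proof.** The zero seminorm has infinite error, so assume $w>0$. Write $t=\varepsilon/2+\zeta$, where $\zeta=\pi+(\sqrt3/2)G'$ is symmetric and independent of $\varepsilon$. The gradient $\xi=\nabla\Phi(\varepsilon)$ exists almost surely. It satisfies $\langle\xi,\varepsilon\rangle=\Phi(\varepsilon)$ and $\langle\xi,x\rangle\le\Phi(x)$ for all $x$. Define

$$S=\langle\xi,t\rangle=\tfrac12\Phi(\varepsilon)+\langle\xi,\zeta\rangle,\qquad B=\Phi(\varepsilon-a\zeta)-\langle\xi,\varepsilon-a\zeta\rangle\ge0 .$$

We bound three probabilities. First, $\mathbb P(\langle\xi,\zeta\rangle\ge0)\ge1/2$ by symmetry.

Second, $\varepsilon-a\zeta$ has the law of $\sigma G+a\pi$ with $1\le\sigma\le1+a^2$. By (8) and the triangle inequality, $\mathbb EB\le2c_0aw$. Since $B$ is nonnegative, $\mathbb P(B>aw/800)\le0.016$.

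Third, $\mathbb P(\Phi(\varepsilon)\le w/200)\le0.04$. To see this, let $\ell$ be the Lipschitz constant of $\Phi$. If $\ell\le w/10$, the claim follows from $\operatorname{Var}\Phi(G)\le\ell^2$ and Chebyshev's inequality. Otherwise $\Phi(G)\ge\ell|\langle x,G\rangle|$ for some unit $x$, and the probability is at most $\mathbb P(|G_1|\le1/20)\le0.04$.

Thus $S>w/400\ge2B/a$ with probability at least $2/5$. Set $\delta=a/(1+a/2)$, so that $\varepsilon-\delta t=(\delta/a)(\varepsilon-a\zeta)$. On this event, every $d\le\delta/2$ satisfies

$$f(\delta)=\Phi(\varepsilon)-\delta S+\frac{\delta B}{a}<\Phi(\varepsilon)-\frac{\delta S}{2}\le\Phi(\varepsilon)-dS\le f(d). \tag{9}$$

All minimizers therefore exceed $\delta/2\ge a/3$. ∎

**Proof of Proposition 1.** For (i), put $L=2N$. Consider the functions $p_{j,x}(r)=\langle x,r\rangle^{2j}/(2j-1)!!$, where $x$ is a unit vector in the span of $\mathcal U$. By the definition of $N$, every distribution on $\mathcal U$ has $\mathbb Ep_{j,x}(\sqrt Lu)>1$ for some $(j,x)$. Each such condition is weakly open, so finitely many functions $p_1,\dots,p_J$ suffice by compactness.

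The vectors $(\mathbb Ep_l(\sqrt Lu))_{l\le J}$ form a compact convex set disjoint from $(-\infty,1]^J$. Strict separation gives a convex combination $p$ of the $p_l$ such that

$$p(\sqrt Lu)>1\quad\text{for all }u\in\mathcal U,\qquad\mathbb Ep(G)=1.$$

Since $p$ is even and convex, $\Phi(r)=\inf\{b>0:p(r/b)\le1\}$ is a seminorm. It is at least $L^{-1/2}$ on $\mathcal U$. If $\Phi(r)=b>1$, then $p(r/b)=1$. Every term of $p$ has degree at least two, so $p(r)\ge b^2$. Hence $\Phi^2\le1+p$ and $w\le\sqrt2$.

This proves the upper bound in (4), and Lemma 1 gives (i). The lower bound in (4) follows from (7), because $\min_{\mathcal U}\Phi\le\mathbb E\Phi(\pm u)\le C_0w/\sqrt N$.

For (ii), take $\pi=\pm\mu u$, which is $\sqrt F$-dominated. Applying (7) conditionally on $G$ gives

$$\mathbb E\Phi(G+a\pi)\le(1+C_0^2Fa^2)^{1/2}\,w.$$

Thus (8) holds with $a=c_0/(C_0^2(1+F))$, and Lemma 2 applies.

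For (iii), keep this prior and define $\zeta$ as in Lemma 2. It is $s$-dominated with $s^2=1+F$. Let $\delta=c_1/s^2$ for a small universal $c_1$. We compare the residuals at $d=\delta$ and $d=2\delta$,

$$r_1=\sigma_1\varepsilon-\delta\zeta,\qquad r_2=\sigma_2\varepsilon-2\delta\zeta,\qquad\sigma_1=1-\delta/2,\quad\sigma_2=1-\delta.$$

Choose a closed convex set $\mathcal K$ with $\mathbb P(\sigma_1G\in\mathcal K)=3/4$ such that $\Phi(x)\le\Phi(x')$ whenever $x\in\mathcal K$ and $x'\notin\mathcal K$. To construct it, take the smallest sublevel set of probability at least $3/4$. If its level exceeds $\inf\Phi$, the corresponding level set is null, so the probability is exactly $3/4$. Otherwise it is the set of minimizers, and we intersect it with a halfspace if needed.

By Prékopa's theorem, the smooth functions $h_i(x)=\log\mathbb P(\sigma_iG+x\in\mathcal K)$ are concave. Also, $\nabla h_1(0)=\frac{4}{3\sigma_1}\mathbb E[G\,\mathbf 1\{\sigma_1G\in\mathcal K\}]$ has norm at most $\frac4{3\sigma_1}\mathbb E(G_1)_+\le1$. The tangent bound for $h_1$ and (7) give

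$$\mathbb P(r_1\in\mathcal K)=\mathbb Ee^{h_1(-\delta\zeta)}\le\tfrac34e^{s^2\delta^2/2}\le\tfrac34+s^2\delta^2. \tag{10}$$

For $r_2$, put $\kappa=2C_0s\delta$ and $\tau^2=\sigma_2^2+\kappa^2$. Apply Jensen's inequality, then (7) to $-h_2$, and then (6):

$$\mathbb P(r_2\in\mathcal K)\ge e^{\mathbb Eh_2(-2\delta\zeta)}\ge e^{\mathbb Eh_2(\kappa G')}\ge\mathbb P(\tau G\in\mathcal K)^{1+\kappa^2/\sigma_2^2}\ge\mathbb P(\tau G\in\mathcal K)-\frac{\kappa^2}{\sigma_2^2}. \tag{11}$$

The last step uses $x^{1+b}\ge x-b$ for $x\in[0,1]$ and $b\ge0$.

Since $\kappa^2=4C_0^2c_1\delta$, a small $c_1$ gives $\tau\le1-3\delta/4$. Hence $\beta:=\sigma_1/\tau\ge1+\delta/4$. Let $z_*\approx0.674$ be the normal $3/4$-quantile. The set $\mathcal K/\sigma_1$ contains the centered ball of radius $z_*$, since otherwise it would lie in a halfspace of measure below $3/4$. By convexity, its $\beta$-dilate contains its $(\beta-1)z_*$-neighborhood. Gaussian isoperimetry therefore gives, for small $c_1$,

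$$\mathbb P(\tau G\in\mathcal K)\ge\mathbb P(G_1\le\beta z_*)\ge\tfrac34+\delta/25 .$$

Combining this with (10) and (11), and decreasing $c_1$ if needed, we obtain

$$\mathbb P(r_2\in\mathcal K,\ r_1\notin\mathcal K)\ge\delta/25-Cs^2\delta^2\ge\delta/50.$$

On this event $f(2\delta)\le f(\delta)$, so convexity gives $f(d)\ge f(\delta)$ for all $d\le\delta$. If a minimizer exists, one therefore lies in $[\delta,\infty)$. Thus $\operatorname{err}\ge\delta$, which proves (iii).

Finally, at $\theta_0=-1$ the ridge term $\lambda(d-1)^2$ is nonincreasing for $d\le1$. Adding it preserves both the comparison in (9) and the inequality $f(2\delta)\le f(\delta)$. ∎

**Proof of Proposition 2.** For sufficiency, repeat the construction in Proposition 1(i) with $j=1$ and $L=2N_2$. Then $p$ is quadratic, so $\Phi=\sqrt p$ is Frobenius-type.

For necessity, take $\pi=\pm\mu u$ with $\mathbb E\pi\pi^\top\preceq(\mu^2/N_2)I$. Consider one summand $\|Ar\|_2$, scaled so that $\|A\|_F=1$. Put $X=\|AG\|_2$ and $\eta=a^2\mu^2/N_2$. Then

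$$\mathbb E\big[\|A(G+a\pi)\|_2\mid G\big]-X\le\sqrt{X^2+\eta}-X\le\min\{\sqrt\eta,\ \eta/X\}\le\eta^{3/4}X^{-1/2}.$$

The variable $X^2$ is a convex combination of squared standard normals. Jensen's inequality in the weights gives $\mathbb EX\ge\mathbb E|G_1|$ and $\mathbb EX^{-1/2}\le\mathbb E|G_1|^{-1/2}<\infty$. Adding the summands yields

$$\mathbb E\Phi(G+a\pi)\le\big(1+Ca^{3/2}(\mu^2/N_2)^{3/4}\big)w .$$

If $\mu^2/N_2$ is bounded along a subsequence, (8) holds there for a fixed small $a$. Lemma 2 rules out consistency. ∎

**Proof of Proposition 3.** Compare $(\theta_0,\gamma)=(a,-a)$ with $(-a,a)$, where $0<a\le1/2$. Given $\pi$, the data are independent vectors

$$t\sim\mathcal N(\pi,I),\qquad y\sim\mathcal N\big(\pm a\pi,\,(1-a^2)I\big). \tag{12}$$

Draw $\pi$ as in Proposition 1(ii), and let $\pi'$ be an independent copy. Let $L_\pm$ be the likelihood ratios of the two mixtures against their common law $Q$ at $\pi=0$. With $\beta=a^2/(1-a^2)$, Gaussian integration gives

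$$\mathbb E_Q(L_+-L_-)^2=2\,\mathbb E\big[\cosh((1+\beta)\langle\pi,\pi'\rangle)-\cosh((1-\beta)\langle\pi,\pi'\rangle)\big].$$

If $\mu^4/N\le\Lambda$, the even moments of $\langle\pi,\pi'\rangle$ are at most those of $\mathcal N(0,\Lambda)$. Comparing series term by term bounds the right side by $2(e^{(1+\beta)^2\Lambda/2}-e^{(1-\beta)^2\Lambda/2})$. For a small $a$ depending only on $\Lambda$, the total variation distance is thus at most $1/4$. Under one of the mixtures, any estimator then errs by at least $a$ with probability at least $3/8$. ∎

**Proof of Proposition 4.** *Upper bounds.* We have $\sqrt n\,W_1(r)=\sup_{\|\alpha\|\le1}\|M(r)(1,\alpha^\top)^\top\|_2$. The convex hull of the vectors $\pm(1,\alpha)$ contains the unit ball and lies in the ball of radius $\sqrt2$. Hence

$$\|M(r)\|_{\rm op}\le\sqrt n\,W_1(r)\le\sqrt2\,\|M(r)\|_{\rm op}.$$

Now $\mathbb E\|M(G)\|_{\rm op}\le2\sqrt m$, while $\|M(u)\|_{\rm op}\ge k^{-1/2}$ on $\mathcal U$. Lemma 1 gives $\mathcal E(W_1)\le C\sqrt{km}/\mu$, and (4) gives $N\le Ckm$. Conversely, $\mathcal U$ contains the unit sphere of a $km$-dimensional subspace, so $N\ge km$. A uniformly chosen matrix unit shows that $N_2=m^2$.

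Since $\sqrt nR_1=\|M(r)\|_F$, the RMS error is $|\langle Mt,M\varepsilon\rangle|/\|Mt\|_F^2$. With $b=\|\pi\|_2\ge\mu$, the numerator has mean at most $b+m^2$. For $\mu\ge3$, the denominator exceeds $b^2/4$ with probability at least $7/8$. Therefore $\mathcal E(R_1)\le32(1/\mu+m^2/\mu^2)$.

*The term $1/\mu$.* Fix $\pi$ of norm $\mu$ and take $a=1/(4\mu)$ in (12). The two laws have total variation distance at most $a\mu=1/4$, so $\mathcal E(\Phi)\ge1/(4\mu)$.

*The prior.* For the remaining term we may assume $k\le m/2$, at the cost of a constant. Let $O$ be a uniform $m\times k$ orthonormal frame, and let $H$ be an independent standard Gaussian $k\times m$ matrix. Set

$$\pi=\beta M^*(OH),\qquad\beta^2=\frac{100\mu^2}{km}.$$

Chernoff's bound gives $\mathbb P(\pi\notin\mathcal C_\mu)=\mathbb P(\chi^2_{km}<km/100)\le e/100$. We claim that every seminorm satisfies

$$\mathbb E\Phi(G+a\pi)\le\Big(1+\frac{400a^2\mu^2}{m^2}\Big)w\qquad\text{whenever }a^2\beta^2\le\frac1{256}. \tag{13}$$

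Granting this, (8) holds for $a=\frac{c_0}{400}\min\{m^2/\mu^2,\sqrt{km}/\mu\}$. Since $2/5-e/100>1/4$, Lemma 2 gives $\mathcal E(\Phi)\ge a/3$, as required. It remains to prove (13).

*Reduction to a posterior bound.* Let $\Gamma,\Gamma'$ be independent standard Gaussian $m\times m$ matrices, and define

$$\Psi(Y)=\mathbb E\,\Phi\big(M^*(Y+\Gamma'/\sqrt2)+(I-M^*M)G\big).$$

This function is smooth and convex. Gaussian integration by parts, the bound $\langle\nabla\Phi,x\rangle\le\Phi(x)$, and Jensen's inequality give, at every $Y$,

$$\Delta\Psi(Y)=\sqrt2\,\mathbb E\langle\nabla\Phi,M^*\Gamma'\rangle\le\sqrt2\,\mathbb E\Phi(M^*\Gamma')\le\sqrt2\,w.$$

Put $Y_\lambda=\Gamma/\sqrt2+\sqrt\lambda\,OH$. Then $\mathbb E\Psi(Y_0)=w$ and $\mathbb E\Psi(Y_{a^2\beta^2})=\mathbb E\Phi(G+a\pi)$. Let $\nabla_l^2\Psi\succeq0$ be the Hessian in column $l$. Integrating by parts in $H$, and then conditioning on $Y_\lambda$, gives

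$$\frac{d}{d\lambda}\mathbb E\Psi(Y_\lambda)=\frac12\,\mathbb E\operatorname{tr}\Big(OO^\top\sum_l\nabla_l^2\Psi(Y_\lambda)\Big)\le\frac w{\sqrt2}\,\mathbb E\big\|\mathbb E[OO^\top\mid Y_\lambda]\big\|_{\rm op}. \tag{14}$$

*The posterior bound.* Given $O$, the columns of $Y_\lambda$ are i.i.d. Gaussian with covariance $\frac12I+\lambda OO^\top$. The posterior density of $O=(o_1,\dots,o_k)$ is therefore proportional to

$$\exp\Big(\sum_jo_j^\top Jo_j\Big),\qquad J=\frac{2\lambda}{1+2\lambda}Y_\lambda Y_\lambda^\top .$$

For $\lambda\le1/256$, the column covariance is at most $I$. Gaussian concentration gives $\|Y_\lambda\|_{\rm op}\le4\sqrt m$ except with probability $e^{-2m}\le1/m$. On this event, $0\preceq J\preceq(m/8)I$.

Condition also on all columns of $O$ but one. The remaining column $o$ lies on the unit sphere of a space of dimension $m'=m-k+1>m/2$. In a suitable basis, its density is proportional to $\exp(\sum_i\nu_io_i^2)$ with $0\le\nu_i\le m/8$, where $o_i$ now denotes a coordinate. By sign symmetry, its second-moment matrix is diagonal. The tangent field $o_i(e_i-o_io)$ has spherical divergence $1-m'o_i^2$, so the divergence theorem gives

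$$0=1-m'\,\mathbb Eo_i^2+2\,\mathbb E\Big[o_i^2\Big(\nu_i-\sum_l\nu_lo_l^2\Big)\Big]\le1-\frac m4\,\mathbb Eo_i^2 .$$

Summing over columns yields $\mathbb E[OO^\top\mid Y_\lambda]\preceq(4k/m)I$ on the event above. Outside it, we use $OO^\top\preceq I$. The right side of (14) is thus at most $5kw/(\sqrt2m)\le4kw/m$. Integrating over $0\le\lambda\le a^2\beta^2$ proves (13). ∎

## B Proofs for the examples

**Proof of Proposition 5.** Put $\delta=\gamma K/(K+\mu^2)$ and $r=\varepsilon-\delta t$. The vectors $r$ and $t$ are jointly Gaussian, and

$$\operatorname{Cov}(t,r)=\big(\gamma-\delta(1+\mu^2/K)\big)P+(\gamma-\delta)(I-P)=(\gamma-\delta)(I-P).$$

The covariance of $r$ is a positive combination of $P$ and $I-P$. Hence $t=\beta(I-P)r+\omega$, where $\beta\ge0$ and $\omega$ is a centered Gaussian vector independent of $r$. Moreover, $r'=(2P-I)r$ has the same law as $r$.

Let $V(r)=\langle\nabla\Phi(r),(I-P)r\rangle$, which is defined almost surely. Monotonicity of the gradient gives

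$$V(r)+V(r')=\tfrac12\langle\nabla\Phi(r)-\nabla\Phi(r'),\,r-r'\rangle\ge0,$$

so $\mathbb P(V(r)\ge0)\ge1/2$. Given $r$, we have $\langle\nabla\Phi(r),\omega\rangle\ge0$ with probability at least $1/2$. Thus $\langle\nabla\Phi(r),t\rangle\ge0$ with probability at least $1/4$. On this event $f(d)\ge f(\delta)$ for all $d\le\delta$, so $\operatorname{err}\ge\delta$. ∎

**Proof of Proposition 6.** A uniformly chosen basis vector gives $N_2=K$ for both classes.

For the lower bounds on $N$, take $k$ disjoint blocks of $L=\lfloor K/k\rfloor$ coordinates. In block $b$, independently choose a uniform coordinate $I_b$ and a uniform sign $\epsilon_b$. Let $x_b$ be the restriction of $x$ to that block. Since $(\log eL)^j/j!\le eL$,

$$\mathbb E\langle x,\epsilon_be_{I_b}\rangle^{2j}\le\frac{\|x_b\|_2^{2j}}L\le(2j-1)!!\,\Big(\frac{e\,\|x_b\|_2^2}{\log eL}\Big)^j .$$

By multinomial expansion, the $k$-sparse unit vector $k^{-1/2}\sum_b\epsilon_be_{I_b}$ is $s$-dominated with $s^2=e/(k\log eL)$. This gives $N\ge ck\log(eK/k)$ in the sparse case.

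The nonnegative vector $u=k^{-1/2}\sum_be_{I_b}$ has $\|\mathbb Eu\|_2=L^{-1/2}$. Minkowski's inequality and symmetrization in $L^{2j}$ give $N^{-1/2}\le L^{-1/2}+2s$ in the nonnegative case. Choosing $k=\lceil\sqrt{K/\log K}\,\rceil$ yields $N\ge c\sqrt{K\log K}$.

For the upper bounds, we use (4). The norm $\max_{|I|=k}\|x_I\|_2$ equals one on $k$-sparse unit vectors. Its Gaussian mean is at most $\sqrt k+(2\log\binom Kk)^{1/2}$, which settles the sparse case.

In the nonnegative case, put $\Lambda=\sqrt{K\log K}$. The stated criterion is proportional to $\Phi=\max_j|\bar x+x_j/\Lambda|$, whose Gaussian mean is at most $3/\sqrt K$. Every nonnegative unit vector satisfies $\|u\|_1\|u\|_\infty\ge1$, so

$$\Phi(u)=\frac{\|u\|_1}K+\frac{\|u\|_\infty}\Lambda\ge\frac2{\sqrt{K\Lambda}} .$$

The ratio in (4) is therefore at most $\frac32\sqrt\Lambda$, which gives $N\le C\Lambda$. Lemma 1 and Proposition 1 give the last claim. ∎

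**Split-sample comparison.** We apply the method of Angrist & Krueger (1995) to the balanced layout of Section 4, assuming even cell counts. Splitting every cell in half gives maps $M_1,M_2$ with $M_ht=\Pi/\sqrt2+\Gamma_h$. Here $\Pi=M\pi$, and the $\Gamma_h$ are independent standard Gaussian matrices.

The best rank-$k$ approximation of $M_1t$ is within $2\|\Gamma_1\|_{\rm op}$ of $\Pi/\sqrt2$ in operator norm. It is therefore within $2\sqrt{2k}\,\|\Gamma_1\|_{\rm op}$ in Frobenius norm. For $\mu^2\ge Ckm$, its normalization $X$ satisfies $\langle X,\Pi/\sqrt2\rangle\ge\mu/2$ with probability at least $0.9$. Given $X$, both $\langle X,M_2\varepsilon\rangle$ and $\langle X,\Gamma_2\rangle$ are standard normal. The estimator $\langle X,M_2y\rangle/\langle X,M_2t\rangle$ thus has error at most $8/\mu$ with probability at least $3/4$.
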